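# The Worst-Case Growth Rate of Query-Driven Erasure on a Random Vocabulary

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Query-derived Erase Direction (QED) can amplify a recurrent state even when every transition has spectral radius below one. The known example uses specially designed projections, and the known safeguard requires every single step to be nonexpansive. We determine how much scalar decay is needed when the features are unstructured and the text is arbitrary. For $V$ random tokens in dimension $d$, with $V/d\to\infty$ and $\log V=o(d)$, the logarithm of the joint spectral radius has order $\lambda^2\log(V/d)/d$ at every correction strength $\lambda\in(0,1]$. In the limit of weak correction, with erase gate $\beta$, it is asymptotic to
$$\frac{2\beta\lambda^2}{2-\beta}\cdot\frac{\log(V/d)}{d}.$$
Amplifying texts therefore exist with high probability, but the one-step test overstates the required decay rate by the factor $d/(4\log(V/d))$. Texts without nearby repetitions attain half of the worst-case rate. One occasionally repeated token doubles their rate, and no other pattern of repetition does better.

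## 1 Introduction

Linear attention stores key–value associations in a matrix of fixed size [1]. The delta rule removes the content found at the current key before it writes a new value [2], and Gated DeltaNet adds a scalar decay [3]. Decay suppresses perturbations of the state, but it also limits how long an association survives.

Several recent updates choose the erased content along a direction other than the key. Gated DeltaNet-2 (GDN-2) gates the key channel by channel [4]. QED adds the part of the query that is orthogonal to the key [5], and Q-Delta mixes key and query prediction errors [6]. The resulting transitions are generally nonnormal.

Wang [7] constructed a periodic QED sequence whose product grows although every one-step spectrum is stable, and derived an exact test for one-step nonexpansiveness. His experiments leave a wide gap between these results. Random projections gave declining state norms, and replays that failed the test at every step still contracted. For GDN-2, KDA+ removes amplification by making the erasure symmetric [8], while Flash-GDN2 enforces a one-step test [9]. These safeguards all bound the product one factor at a time. The decay that is actually required is set by the joint spectral radius [10], which is NP-hard to approximate in general [11]. What is its value for a vocabulary with no designed structure?

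We find its order for every correction strength up to one and its exact leading constant for weak correction (Theorem 2). In that limit, if $\sigma$ is the one-step spectral norm, the worst-case growth exponent is asymptotic to $4d^{-1}\log(V/d)\log\sigma$. The lower bound comes from an explicit rule for choosing tokens. The upper bound comes from a deterministic criterion on the cross-token geometry, which covers texts of every length and every pattern of repetition (Theorem 1). To our knowledge, the previously available bounds on the exponent for this model were $0$ and $\log\sigma$.

The proof draws on several classical ideas. The geometric conditions are relatives of the Kashin–Garnaev–Gluskin inequality [12, 13] and of restricted isometry [14], and we verify them by Gaussian comparison [15]. Lemma 2 uses the Rademacher–Menshov dyadic decomposition, which also underlies Oswald's bound for one Gauss–Seidel sweep [16]. The choice of time scale in Theorem 1 follows the spectral proof of square-function estimates for ergodic averages [17].

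## 2 Model and Problem Formulation

### 2.1 The QED update on a fixed vocabulary

We use scalar gates and a common key–query angle, as in the construction of [7]. Token $i\in\{1,\ldots,V\}$ has a unit key $k_i\in\mathbb R^d$. Let $u_i$ be the unit vector along the key-orthogonal part of its query, and absorb the length of that part into the correction strength $\lambda\in(0,1]$. The homogeneous transition is $\alpha A_i$, where $\alpha$ is the decay and
$$A_i=I-\beta k_ia_i^{\mathrm T},\qquad a_i=k_i+\lambda u_i. \tag{1}$$
We allow any fixed $\beta\in(0,2)$ and put $\nu=(2-\beta)/\beta$.

Let $K$ and $U$ be the $d\times V$ matrices with columns $k_i$ and $u_i$. A subscript $S$ selects the columns in a token set $S$. Unmarked norms are Euclidean or spectral. The positive constants $c,C$ depend at most on $\beta$ and may change between lines.

In a *random vocabulary*, the $(k_i,u_i)$ are independent, uniformly distributed orthonormal pairs. We keep $\beta$ and $\lambda$ fixed and take
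$$d\to\infty,\qquad L:=\log(V/d)\to\infty,\qquad \log V=o(d). \tag{2}$$
"With high probability" means with probability tending to one in this limit. The text may depend on the vocabulary.

### 2.2 Growth exponents and the energy identity

For a text $i_1,\ldots,i_T$, let $P_T=A_{i_T}\cdots A_{i_1}$. The logarithm of the joint spectral radius is
$$\Gamma=\lim_{T\to\infty}\frac1T\log\max_{i_1,\ldots,i_T}\|P_T\|. \tag{3}$$
Call a text *repetition-free* if any $d$ consecutive tokens are distinct. Let $\Gamma^\circ$ be the same limit with the maximum restricted to such texts. Both limits exist by submultiplicativity.

Each column of a state perturbation evolves, apart from decay, as
$$s_t=s_{t-1}+z_tk_{i_t},\qquad z_t=-\beta a_{i_t}^{\mathrm T}s_{t-1}. \tag{4}$$
Substituting $k_{i_t}^{\mathrm T}s_{t-1}=-z_t/\beta-\lambda u_{i_t}^{\mathrm T}s_{t-1}$ gives
$$\|s_t\|^2-\|s_{t-1}\|^2=-2\lambda z_t\,u_{i_t}^{\mathrm T}s_{t-1}-\nu z_t^2. \tag{5}$$
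For a given value $y=u_{i_t}^{\mathrm T}s_{t-1}$, the right side has maximum $\lambda^2y^2/\nu$. It is attained when $k_{i_t}^{\mathrm T}s_{t-1}=\lambda y(\beta-1)/(2-\beta)$. The common one-step norm $\sigma=\|A_i\|$ therefore satisfies
$$\frac{\lambda^2}{\nu(1+C\lambda^2)}\le\sigma^2-1\le\frac{\lambda^2}{\nu}. \tag{6}$$

## 3 Recurrent Amplification on a Random Vocabulary

### 3.1 Tokens with prescribed projections

Write $h=L/d$, so that $h\to0$. A large vocabulary contains tokens with prescribed projections of size about $\sqrt h$. We need this simultaneously for all directions, because the state depends on the vocabulary.

**Lemma 1 (Uniform steering).** Fix $\kappa\in(0,1)$. With high probability, the following holds for all orthonormal $f_1,f_2,f_3$, all unit $f_4$ in their span, and all $\xi\in\mathbb R^4$ with $\|\xi\|^2\le2\kappa h$. More than $d$ tokens satisfy
$$|k_i^{\mathrm T}f_j-\xi_j|\le d^{-1/2}\quad(j=1,2,3),\qquad |u_i^{\mathrm T}f_4-\xi_4|\le d^{-1/2}. \tag{7}$$

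*Proof.* The three projections of $k_i$ have joint density at least $cd^{3/2}(1-\|x\|^2)^{d/2}$ on the unit ball. When they satisfy (7), we have $k_i^{\mathrm T}f_4=o(1)$. Given $k_i$, the variable $u_i^{\mathrm T}f_4$ is $(1-(k_i^{\mathrm T}f_4)^2)^{1/2}$ times one coordinate of a uniform unit vector in $\mathbb R^{d-1}$. That coordinate has density at least $cd^{1/2}(1-x^2)^{d/2}$. Hence every event (7) has probability at least $p_0=e^{-(\kappa+o(1))L}$, uniformly in its parameters.

We use the Vapnik–Chervonenkis relative deviation inequality [18]. For a class of events with shatter function $\mathcal S$, the empirical measure $\mathbb P_V$ of $V$ independent samples satisfies
$$\Pr\Big\{\sup_{\mathcal E}\frac{\mathbb P(\mathcal E)-\mathbb P_V(\mathcal E)}{\sqrt{\mathbb P(\mathcal E)}}>t\Big\}\le4\mathcal S(2V)e^{-Vt^2/4}.$$
Each event (7) is an intersection of eight half-spaces in $\mathbb R^{2d}$, so Sauer's lemma gives $\mathcal S(2V)\le e^{O(dL)}$. Take $t=\sqrt{p_0}/2$. Since $Vp_0=de^{(1-\kappa-o(1))L}$ is much larger than $dL$, with high probability every event contains at least $Vp_0/2>d$ tokens. □

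### 3.2 Amplification with and without a repeated token

Repeating token 1 drives $k_1^{\mathrm T}s$ toward $-\lambda u_1^{\mathrm T}s$, after which that token has no further effect. Other tokens can push this coordinate away again while making their own gain in (5). Each return of token 1 then supplies an additional gain. To quantify this, for $p\in(0,1)$ define
$$\mu=\lambda^2\big(1+(1+\lambda^2)p\big),\qquad Q(p)=\sqrt{\Big(1+\frac1\mu\Big)\Big(\frac1{1-p}+\frac{\nu^2}{\mu}\Big)}+\frac\nu\mu-1. \tag{8}$$

**Proposition 1 (Two amplifying texts).** For fixed $\lambda\in(0,1]$ and $p\in(0,1)$, with high probability
$$\Gamma^\circ\ge\big(\sigma^2-1-o(1)\big)h,\qquad \Gamma\ge\Big(\frac2{Q(p)}-o(1)\Big)h. \tag{9}$$

*Proof.* For a unit state $s$, the gain $\|A_is\|^2-1$ is a quadratic form in $(k_i^{\mathrm T}s,u_i^{\mathrm T}s)$ with largest eigenvalue $\sigma^2-1$. Apply Lemma 1 with $f_1=f_4=s$ and $\xi_2=\xi_3=0$. Take $(\xi_1,\xi_4)$ to be a top eigenvector of squared length $2\kappa h$. At least one resulting token is absent from the last $d$ positions. It multiplies the squared norm by $1+2\kappa(\sigma^2-1+o(1))h$. Iterating this choice and letting $\kappa\to1$ proves the first bound.

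For the second bound, fix $0<g<2/Q(p)$. Put $y_*=\sqrt p$ and $r_*=\sqrt{1-p}$. Write the current state as
$$s=xk_1+yu_1+rf_3,$$
where $r\ge0$ and $f_3$ is a unit vector orthogonal to $k_1,u_1$. We interleave *steering steps* with uses of token 1, and divide the state by $1+gh$ after each steering step. Starting from $(x,y,r)=(-\lambda y_*,y_*,r_*)$, we maintain
$$|y-y_*|,\ |r^2-r_*^2|\le(L^{-1/4}+h^{1/2})h,\qquad |x+\lambda y|\le h^{1/4}. \tag{10}$$
All error terms below are uniform over (10), with constants depending on $\beta,\lambda,p,g$.

For a steering step, take $f_1=k_1$, $f_2=u_1$ and $f_4=s/\|s\|$. A token whose four projections are exactly $\xi$ produces
$$\begin{aligned}
z&=-\beta\big(x\xi_1+y\xi_2+r\xi_3+\lambda\|s\|\xi_4\big),\\
x'&=x+z\xi_1,\qquad y'=y+z\xi_2,\\
r'^2&=r^2+2rz\xi_3+z^2(1-\xi_1^2-\xi_2^2).
\end{aligned} \tag{11}$$
We aim for $z=\zeta\sqrt h$, with a constant $\zeta>0$ chosen below. Set
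$$\xi_2=\frac{(1+gh)y_*-y}{z},\qquad \xi_3=\frac{(1+gh)^2r_*^2-r^2-z^2}{2rz},$$
and let $(\xi_1,\xi_4)$ be the shortest solution of the first equation in (11).

By (10), $x^2+\lambda^2\|s\|^2=\mu+o(1)$. It follows that
$$\begin{aligned}
\frac{\|\xi\|^2}{h}&=\frac{g^2p}{\zeta^2}+\frac{(2g(1-p)-\zeta^2)^2}{4(1-p)\zeta^2}+\frac1\mu\Big(\frac g\zeta+\frac{\nu\zeta}2\Big)^2+o(1)\\
&=\frac{g^2}{\zeta^2}\Big(1+\frac1\mu\Big)+\frac{\zeta^2}4\Big(\frac1{1-p}+\frac{\nu^2}\mu\Big)+g\Big(\frac\nu\mu-1\Big)+o(1).
\end{aligned}$$
The minimizing $\zeta$ gives $gQ(p)+o(1)$. Since $gQ(p)<2$, Lemma 1 supplies a token that realizes these projections up to $d^{-1/2}=\sqrt{h/L}$.

By (11), this token reaches the targets $y'=(1+gh)y_*$ and $r'^2=(1+gh)^2r_*^2$ with error $O(hL^{-1/2}+h^2)$. After rescaling, the first two bounds in (10) hold again.

A steering step increases $|x+\lambda y|$ by $O(h)$. Token 1 multiplies $x+\lambda y$ by $1-\beta$ and leaves $y,r$ unchanged. Insert it after every $\lceil h^{-1/2}\rceil$ steering steps. Since $|1-\beta|<1$, we obtain $|x+\lambda y|=O(h^{1/2})$ at all times. Thus (10) persists indefinitely.

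The rescaled state stays bounded away from zero, and a fraction $1-o(1)$ of the steps are steering steps. Hence $\Gamma\ge(g-o(1))h$. Letting $g\to2/Q(p)$ completes the proof. □

For small $\lambda$, the choice $p=1-\lambda$ gives $\mu=2\lambda^2(1+O(\lambda))$ and
$$\frac2{Q(1-\lambda)}=\frac{2\lambda^2}{\nu}\big(1+O(\lambda)\big). \tag{12}$$
By (6), this is asymptotically twice the first coefficient in (9).

## 4 A Cross-Token Criterion for the Product Norm

The results of this section are deterministic. Define
$$\delta(m)=\max_{|S|\le m}\big\|[K_S\ U_S]^{\mathrm T}[K_S\ U_S]-I\big\|.$$
Let $n$ be a power of two such that
$$\bar\delta:=\delta(1)+\delta(2)+\delta(4)+\cdots+\delta(n)\le\frac{\beta(2-\beta)}{32}. \tag{13}$$
In particular, $\|K_S\|,\|U_S\|\le2$ whenever $|S|\le n$.

### 4.1 Short texts with arbitrary repetitions

For an interval $I$ of positions, define
$$\phi_I=\sum_{t\in I}z_te_{i_t}\in\mathbb R^V,\qquad E_I=\sum_{t\in I}z_t^2,$$
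where $e_i$ is a coordinate vector. The state moves by $K\phi_I$ during $I$. Repetition could make $\|\phi_I\|$ much larger than $\sqrt{E_I}$, but (13) prevents this.

**Lemma 2 (Short texts).** Assume (13). Consider a text of length $T\le n$ with token set $S$, and let $\phi,E$ refer to the whole text. Then
$$\|\phi\|\le C\sqrt E,\qquad \|K_S^{\mathrm T}s_0\|\le C\big(\sqrt E+\lambda\|s_0\|\big), \tag{14}$$
and, for some $\vartheta$ with $|\vartheta|\le\lambda/2$,
$$\|s_T\|^2-\|s_0\|^2=-2\lambda s_0^{\mathrm T}U\phi-\nu(1+\vartheta)E. \tag{15}$$

*Proof.* Let $\Theta$ be the least constant such that $\|\phi\|\le\Theta\sqrt E$ for all initial states and all texts of length at most $n$. Cauchy–Schwarz gives $\Theta\le\sqrt n$.

Put $B=(K+\lambda U)^{\mathrm T}K-I$. This matrix has zero diagonal, and its principal submatrices of order at most $m$ have norm at most $2\delta(m)$. With $\phi(t)=\phi_{\{1,\ldots,t\}}$, we have
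$$a_i^{\mathrm T}s_t=a_i^{\mathrm T}s_0+\phi_i(t)+(B\phi(t))_i. \tag{16}$$

For each $\ell=1,2,4,\ldots,n/2$, divide $\{1,\ldots,n\}$ into consecutive pairs $(I,I')$ of intervals of length $\ell$. Positions beyond $T$ are empty. Any two positions $t'<t$ satisfy $t'\in I$ and $t\in I'$ for exactly one of these pairs.

Choose one occurrence $t_i$ of each token $i\in S$. Then $(B\phi(t_i-1))_i$ is the sum of $(B\phi_I)_i$ over the pairs with $t_i\in I'$. A pair of level $\ell$ involves at most $2\ell$ tokens, so it contributes a vector of norm at most $2\delta(2\ell)\Theta\sqrt{E_I}$. Different pairs of the same level contribute to disjoint coordinates. Summing over the levels gives
$$\Big(\sum_{i\in S}\big|(B\phi(t_i-1))_i\big|^2\Big)^{1/2}\le2\bar\delta\,\Theta\sqrt E. \tag{17}$$

Let $t_i^-$ and $t_i^+$ be the first and last occurrences of $i$. By (4), $|a_i^{\mathrm T}s|$ equals $|z_{t_i^-}|/\beta$ just before the first, and is at most $|z_{t_i^+}|/\beta$ just after the last. Subtracting (16) at these two times and using $B_{ii}=0$ gives
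$$|\phi_i|\le\frac{|z_{t_i^-}|+|z_{t_i^+}|}{\beta}+\big|(B\phi(t_i^--1))_i\big|+\big|(B\phi(t_i^+-1))_i\big|.$$
Thus $\Theta\le2/\beta+4\bar\delta\Theta$, and so $\Theta\le4/\beta$.

Equation (16) at time $t_i^--1$, together with (17), also gives $\|(K_S+\lambda U_S)^{\mathrm T}s_0\|\le C\sqrt E$. This proves (14).

Finally, the same decomposition yields
$$\Big|\sum_tz_tu_{i_t}^{\mathrm T}(s_{t-1}-s_0)\Big|=\Big|\sum_{(I,I')}\phi_{I'}^{\mathrm T}U^{\mathrm T}K\phi_I\Big|\le\frac{\bar\delta\,\Theta^2E}2\le\frac{\nu E}4.$$
Summing (5) proves (15). □

The right side of (15) is at most $C\lambda\|s_0\|\sqrt E-\nu E/2\le C\lambda^2\|s_0\|^2$. Splitting an arbitrary text into blocks of length $n$ therefore gives
$$\log\|P_T\|\le C\lambda^2(1+T/n)\qquad(0<\lambda\le1). \tag{18}$$

### 4.2 Long texts and the sharp constant

To identify the constant, we separate the tokens of a long window into those that occur near both ends and the rest. The keys of the first group are nearly orthogonal to the state at both ends. The displacement caused by this group must therefore be cancelled by the second group. We use one inequality for each group:
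$$\|U\phi\|\le\|K\phi\|+\eta\|\phi\|+\tau\|\phi\|_1\qquad(\phi\in\mathbb R^V), \tag{19}$$
$$\|U\phi\|+\|K\phi\|\le3\|\phi\|+\tau\|\phi\|_1\qquad(\phi\in\mathbb R^V). \tag{20}$$

**Theorem 1 (Cross-token criterion).** For each $\epsilon\in(0,1/2)$, there are positive $\eta,\lambda_0,C_\epsilon$, depending only on $\beta$ and $\epsilon$, with the following property. If a vocabulary satisfies (13), (19) and (20), and $\lambda\le\lambda_0$, then every text satisfies
$$\log\|P_T\|\le\lambda^2\Big[(1+\epsilon)\frac{\tau^2}{2\nu}+\frac\epsilon n\Big](T+C_\epsilon n). \tag{21}$$

*Proof.* We take $\eta=\epsilon$ and prove (21) with $C\epsilon$ in place of $\epsilon$, which suffices. Fix a text and an initial state with $s_T\ne0$.

*Step 1: blocks.* Split the text into $J=\lceil T/n\rceil$ blocks of length at most $n$, indexed by $0,\ldots,J-1$. Assign empty blocks to all other integers. Block $j$ has token set $S_j$ and quantities $\phi_j,E_j$. Write its initial state as $N_jv_j$, where $N_j>0$ and $\|v_j\|=1$. Set
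$$\psi_j=\phi_j/N_j,\qquad b_j=\sqrt{E_j}/N_j,\qquad \|b\|^2=\sum_jb_j^2.$$
Lemma 2 and the inequality $\|v_{j+1}-v_j\|\le2\|K\psi_j\|$ give
$$\begin{gathered}
\|\psi_j\|_1\le\sqrt n\,b_j,\qquad \|\psi_j\|+\|U\psi_j\|+\|v_{j+1}-v_j\|\le Cb_j,\\
\|K_{S_j}^{\mathrm T}v_j\|\le C(b_j+\lambda),\qquad |N_{j+1}/N_j-1|\le C(\lambda b_j+b_j^2).
\end{gathered} \tag{22}$$
Applying $\log x\le x-1$ to (15), we also obtain
$$2\log\frac{\|s_T\|}{\|s_0\|}\le2\lambda F-\nu\Big(1-\frac\lambda2\Big)\|b\|^2,\qquad F=-\sum_jv_j^{\mathrm T}U\psi_j. \tag{23}$$

*Step 2: two time scales.* Let $\bar\psi_j^{\,m}=m^{-1}(\psi_j+\cdots+\psi_{j+m-1})$. Put $q=\lceil\epsilon^{-2}\rceil$, $M_0=1$ and $M_{r+1}=qM_r^2$.

Averaging over $m$ blocks has Fourier multiplier $D_m(\omega)=m^{-1}\sum_{l=0}^{m-1}e^{\mathrm il\omega}$. On $[-\pi,\pi]$,
$$\big|D_m(\omega)-\mathbf 1_{\{m|\omega|\le1\}}\big|\le\pi\min\{m|\omega|,(m|\omega|)^{-1}\}.$$
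Along the sequence $M_r$, the indicator changes at most once and the errors are bounded by geometric series. Hence $\sum_r|D_{M_{r+1}}(\omega)-D_{M_r}(\omega)|^2\le C$ for all $\omega$.

By Plancherel's identity and (22), some pair $(m,M)=(M_r,M_{r+1})$ with $r<q$ satisfies
$$\sum_j\|\bar\psi_j^{\,M}-\bar\psi_j^{\,m}\|^2=\sum_j\|\bar\psi_j^{\,M}-\bar\psi_{j+M-m}^{\,m}\|^2\le C\epsilon^2\|b\|^2. \tag{24}$$
The two sums agree because their multipliers have the same modulus. The pair may depend on the trajectory, but it always satisfies $m^2/M\le\epsilon^2$ and $M\le C_\epsilon$.

Let $W_j=\{j,\ldots,j+M-1\}$ and $\Phi_j=\sum_{l\in W_j}\psi_l$. From now on, sums over windows include only those that meet the text. There are at most $J+M$ of them, and each nonempty block lies in exactly $M$. Replacing $v_l$ by $v_j$ in $\sum_{l\in W_j}v_l^{\mathrm T}U\psi_l$ changes that sum by at most $C(\sum_{l\in W_j}b_l)^2$. Therefore
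$$F\le\frac1M\sum_j\|U\Phi_j\|+CM\|b\|^2. \tag{25}$$

*Step 3: one window.* Let $H$ be the set of tokens that occur in both the first $m$ and the last $m$ blocks of $W_j$. Split $\Phi_j=\Phi_j'+\Phi_j''$ into its parts on and off $H$, and put $Z_j=\|K_H^{\mathrm T}K\Phi_j\|$. Then
$$\|K\Phi_j'\|^2=\langle K\Phi_j',K\Phi_j-K\Phi_j''\rangle\le\|\Phi_j\|Z_j+\|K\Phi_j'\|\,\|K\Phi_j''\|.$$
It follows that
$$\|K\Phi_j'\|\le\|K\Phi_j''\|+\sqrt{\|\Phi_j\|Z_j}\le\|K\Phi_j''\|+\epsilon\|\Phi_j\|+Z_j/\epsilon.$$
Apply (19) to $\Phi_j'$, insert this bound, and apply (20) to $\Phi_j''$. The two supports are disjoint, so
$$\|U\Phi_j\|\le\tau\|\Phi_j\|_1+2\epsilon\|\Phi_j\|+3\|\Phi_j''\|+Z_j/\epsilon. \tag{26}$$

A token outside $H$ is absent from the first $m$ blocks or from the last $m$ blocks. Its coordinate in the corresponding short average is zero. Hence
$$\frac{\|\Phi_j''\|}M\le\|\bar\psi_j^{\,M}-\bar\psi_j^{\,m}\|+\|\bar\psi_j^{\,M}-\bar\psi_{j+M-m}^{\,m}\|. \tag{27}$$

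To bound $Z_j$, use the identity
$$K\Phi_j=v_{j+M}-v_j+\sum_{l\in W_j}\Big(\frac{N_{l+1}}{N_l}-1\Big)v_{l+1}.$$
The token sets of the first $m$ blocks cover $H$. Thus $\|K_H\|\le2\sqrt m$ and
$$\|K_H^{\mathrm T}v_j\|\le\sum_{l=j}^{j+m-1}\big(\|K_{S_l}^{\mathrm T}v_l\|+2\|v_l-v_j\|\big).$$
The last $m$ blocks give the analogous bound for $\|K_H^{\mathrm T}v_{j+M}\|$. Let $\partial W_j$ denote these $2m$ end blocks. By (22),
$$Z_j\le Cm\Big[\lambda+\sum_{l\in\partial W_j}b_l+\sum_{l\in W_j}(\lambda b_l+b_l^2)\Big]. \tag{28}$$

*Step 4: summation.* Put $R=\sqrt{J+M}\,\|b\|$, so that $\sum_lb_l\le R$. Equations (22), (24) and (27), with Cauchy–Schwarz, give
$$\frac1M\sum_j\|\Phi_j\|_1\le\sqrt n\,R,\qquad \frac1M\sum_j\|\Phi_j\|\le CR,\qquad \frac1M\sum_j\|\Phi_j''\|\le C\epsilon R.$$
Each block is an end block of at most $2m$ windows. Since $m^2/M\le\epsilon^2$, equation (28) gives
$$\frac1{\epsilon M}\sum_jZ_j\le C\epsilon\lambda(J+M)+C\epsilon R+C_\epsilon\big(\lambda R+\|b\|^2\big).$$
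Substitution into (25) and (26) yields
$$F\le\big(\tau\sqrt n+C\epsilon+C_\epsilon\lambda\big)R+C\epsilon\lambda(J+M)+C_\epsilon\|b\|^2. \tag{29}$$

For sufficiently small $\lambda_0$, equations (23) and (29) imply
$$\begin{aligned}
2\log\frac{\|s_T\|}{\|s_0\|}&\le2\lambda(\tau\sqrt n+C\epsilon)\sqrt{J+M}\,\|b\|-(1-\epsilon)\nu\|b\|^2+C\epsilon\lambda^2(J+M)\\
&\le\lambda^2(J+M)\Big[(1+C\epsilon)\frac{\tau^2n}{\nu}+C\epsilon\Big].
\end{aligned}$$
The last line maximizes a quadratic in $\|b\|$. Since $n(J+M)\le T+C_\epsilon n$, the theorem follows. □

## 5 The Growth Rate and the Critical Decay

### 5.1 Verification of the criterion

**Lemma 3 (Geometry of a random vocabulary).** With high probability, a random vocabulary satisfies (13), (19) and (20) with
$$c\,d/L\le n\le C\,d/L,\qquad \eta=o(1),\qquad \tau=(2+o(1))\sqrt{L/d}.$$
It also satisfies
$$\|U\phi\|\le2\|\phi\|+\frac\tau{\sqrt2}\|\phi\|_1\qquad(\phi\in\mathbb R^V). \tag{30}$$

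*Proof.* Let $X,Y$ be independent $d\times V$ matrices with independent $N(0,1/d)$ entries. Generate $(k_i,u_i)$ by applying Gram–Schmidt to their $i$th columns.

For a fixed set $S$ of $m\le d/2$ tokens, all singular values of $[X_S\ Y_S]$ lie within $\sqrt{2m/d}+t$ of one, except with probability $2e^{-dt^2/2}$ [19, Theorem II.13]. Take $t=2\sqrt{m\log(eV/m)/d}$. A union bound over $S$ and $m$ has total failure probability at most $2\sum_{m\le d/2}(eV/m)^{-m}=o(1)$.

The case $m=1$ shows that
$$K=XD_1,\qquad U=YD_2+XD_3, \tag{31}$$
where $D_1-I$, $D_2-I$ and $D_3$ are diagonal with norm $O(\sqrt{\log V/d})$. Consequently, $\delta(m)\le C\sqrt{m\log(eV/m)/d}$ whenever the square root is at most one.

Let $n$ be the largest power of two not exceeding $c_0d/L$. Then $\log(eV/n)=(1+o(1))L$, and summing over dyadic $m$ gives $\bar\delta\le C\sqrt{c_0}$. A sufficiently small $c_0$ yields (13).

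For the other inequalities we use the Slepian–Gordon comparison [15]. For either sign and any continuous function $f$ on the unit sphere of $\mathbb R^V$, it gives
$$\mathbb E\max_{\|\phi\|=1}\{\pm\|X\phi\|+f(\phi)\}\le\pm\chi_d+\mathbb E\max_{\|\phi\|=1}\{d^{-1/2}g^{\mathrm T}\phi+f(\phi)\}, \tag{32}$$
where $g\sim N(0,I_V)$ and $\chi_d=\mathbb E\|Xe_1\|\le1$. The offset $f$ is permitted because the comparison theorem allows a separate threshold for each index.

Set $\tau_0=2\sqrt{L/d}$. Apply (32) first to $Y$ and then to $X$, conditioning on the remaining variables each time. The two independent linear terms combine into one Gaussian term, so
$$\begin{aligned}
\mathbb E\max_{\|\phi\|=1}\{\|Y\phi\|\pm\|X\phi\|-\tau_0\|\phi\|_1\}
&\le\chi_d\pm\chi_d+\sqrt{2/d}\;\mathbb E\max_{\|\phi\|=1}\{g^{\mathrm T}\phi-\sqrt{2L}\,\|\phi\|_1\}\\
&\le\chi_d\pm\chi_d+\Big(\frac{2V}d\,\mathbb E\big(|g_1|-\sqrt{2L}\big)_+^2\Big)^{1/2}.
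\end{aligned}$$
The last term is $O(L^{-3/4})$, since $\mathbb E(|g_1|-t)_+^2\le2t^{-3}e^{-t^2/2}$ and $e^{-L}=d/V$.

Each maximum on the left is an $O(d^{-1/2})$-Lipschitz function of standard Gaussian variables. Gaussian concentration therefore gives the same bounds, up to $o(1)$, with high probability. A single application of (32) similarly gives
$$\|X\phi\|,\ \|Y\phi\|\le(1+o(1))\|\phi\|+\frac{\tau_0}{\sqrt2}\|\phi\|_1\qquad(\phi\in\mathbb R^V).$$
Applying this last bound to the diagonal errors in (31) yields
$$\|(K-X)\phi\|+\|(U-Y)\phi\|\le o(1)\big(\|\phi\|+\tau_0\|\phi\|_1\big).$$
Equations (19), (20) and (30) follow with $\tau=(1+o(1))\tau_0$. □

### 5.2 The worst-case growth rate

**Theorem 2 (Worst-case growth rate).** Fix $\beta\in(0,2)$ and take a random vocabulary in the limit (2).

(a) For every fixed $\lambda\in(0,1]$, with high probability
$$c\lambda^2\frac{\log(V/d)}d\le\Gamma^\circ\le\Gamma\le C\lambda^2\frac{\log(V/d)}d.$$
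Moreover, $\log\|P_T\|\le C\lambda^2(1+T\log(V/d)/d)$ for all texts and all lengths $T$.

(b) For every $\epsilon>0$ there is $\lambda_0=\lambda_0(\beta,\epsilon)>0$ such that, for every fixed $\lambda\in(0,\lambda_0]$, with high probability
$$\boxed{\ \Big|\frac{\Gamma}{\gamma_*}-1\Big|\le\epsilon,\qquad \Big|\frac{\Gamma^\circ}{\gamma_*}-\frac12\Big|\le\epsilon,\qquad \gamma_*=\frac{2\beta\lambda^2}{2-\beta}\cdot\frac{\log(V/d)}d.\ } \tag{33}$$

*Proof.* The lower bounds in both parts follow from Proposition 1, (6) and (12). Lemma 3 and (18) give the upper bounds in (a).

For the upper bound on $\Gamma$ in (b), apply Theorem 1 with a sufficiently small accuracy parameter. Lemma 3 gives $\lambda^2\tau^2/(2\nu)=(1+o(1))\gamma_*$ and $\lambda^2/n\le C\gamma_*$, as required.

It remains to bound $\Gamma^\circ$ from above. Use the blocks and windows from the proof of Theorem 1, now with $M=\lceil\epsilon^{-2}\rceil$. Equations (23) and (25) hold for any $M$. Since $L\to\infty$, eventually $Mn\le d$. In a repetition-free text, each window then consists of distinct tokens, so $\|\Phi_j\|^2=\sum_{l\in W_j}b_l^2$.

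Cauchy–Schwarz gives $M^{-1}\sum_j\|\Phi_j\|\le R/\sqrt M\le\epsilon R$. By (25) and (30),
$$F\le\big(\tau\sqrt{n/2}+2\epsilon\big)R+C_\epsilon\|b\|^2.$$
This implies (29) with $\tau/\sqrt2$ in place of $\tau$. The final step of that proof yields $\Gamma^\circ\le(1/2+C\epsilon)\gamma_*$ for small $\lambda$. Rescaling $\epsilon$ completes the proof. □

**Corollary 1 (Critical decay).** Let $\alpha_c=e^{-\Gamma}$.

If $\alpha<\alpha_c$, perturbations decay exponentially, uniformly over all texts and all gate sequences with $0\le\alpha_t\le\alpha$ and $0\le\beta_t\le\beta$. Bounded writes then give a bounded state.

If $\alpha_c<\alpha<1$, some periodic text with constant gates $\alpha,\beta$ has a period product of spectral radius greater than one, although every one-step spectral radius equals $\alpha$. For a random vocabulary, this interval is nonempty with high probability at every fixed $\lambda\in(0,1]$.

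*Proof.* A transition with erase gate $\beta_t\le\beta$ is a convex combination of $I$ and $A_i$. A product of $T$ such transitions is therefore a convex combination of products $P_{T'}$ with $T'\le T$. Since $\Gamma\ge0$, its norm is at most $e^{(\Gamma+o(1))T}$ as $T\to\infty$, uniformly in the text and gates. This proves exponential decay, and a geometric series bounds the contribution of the writes.

The Berger–Wang theorem [20] states that a finite matrix family satisfies $e^\Gamma=\limsup_T\max\rho(P_T)^{1/T}$, where $\rho$ is the spectral radius. This supplies the periodic text. Each $A_i$ has eigenvalues $1$ and $1-\beta$, and Theorem 2(a) gives $\Gamma>0$. □

## 6 Discussion and Conclusion

Recurrent amplification does not require designed projections. A sufficiently large random vocabulary already contains amplifying periodic texts, so contraction on sampled texts does not certify stability. The one-step test is nevertheless very conservative in high dimension. It requires $-\log\alpha\ge\log\sigma$, while Theorem 2 and (6) place the true boundary at about $4d^{-1}\log(V/d)\log\sigma$ for weak correction. The longest decay time compatible with stability on every text thus has order $d/(\lambda^2\log(V/d))$.

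The constant in (33) is established when $d\to\infty$ first and $\lambda\to0$ afterwards. The value of $\lambda_0$ supplied by the proof is far too small for numerical use. At a fixed strength, the results give the order of $\Gamma$ and the explicit lower bound (9), and the exact constant remains open. For the synthetic setting of [7], $\beta=0.8$ and $\lambda=0.24\sqrt{0.96}$ in our normalization. There the choice $p=0.8$ in (9) gives about $0.88\,\gamma_*$ in the limit (2).

Scalar decay is essential. Let $D$ be the coordinate projection onto the channels $j$ with $k_{1j}a_{1j}<0$. The vector $Dk_1$ is an eigenvector of $DA_1D$, which has the same nonzero eigenvalues as $A_1D$. By the law of large numbers, its eigenvalue satisfies
$$1+\beta\sum_j(-k_{1j}a_{1j})_+\ \longrightarrow\ 1+\beta\,\mathbb E\big(-g_1(g_1+\lambda g_2)\big)_+=1+\frac\beta\pi(\lambda-\arctan\lambda),$$
where $g_1,g_2$ are independent standard Gaussians. Channel-wise gates close to $D$ therefore allow a single repeated token to grow at a rate that does not vanish with the dimension.

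Theorem 2 concerns independent random features that depend only on the current token. Theorem 1 applies to any fixed collection of features satisfying its hypotheses, but we have not tested those hypotheses on trained heads. Within the random model, the two bounds meet at weak correction: repetition doubles the worst-case growth rate, and repeating one token is enough to attain it.

## References

[1] A. Katharopoulos, A. Vyas, N. Pappas and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. ICML, 2020.

[2] I. Schlag, K. Irie and J. Schmidhuber. Linear transformers are secretly fast weight programmers. ICML, 2021.

[3] S. Yang, J. Kautz and A. Hatamizadeh. Gated Delta Networks: Improving Mamba2 with delta rule. ICLR, 2025.

[4] A. Hatamizadeh, Y. Choi and J. Kautz. Gated DeltaNet-2: Decoupling erase and write in linear attention. arXiv:2605.22791, 2026.

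[5] D. Gupta, A. Das and D. Gupta. The query knows what to forget: A second erase direction for linear attention. arXiv:2608.13668, 2026.

[6] S. Park, S. Kim and N. Park. Q-Delta: Beyond key-value associative state evolution. arXiv:2606.08804, 2026.

[7] H. Wang. Recurrent amplification and exact nonexpansiveness criteria for query-driven erasure. arXiv:2611.27109, 2026.

[8] X. Zhang et al. KDA+: Understanding and mitigating recurrent state instability. arXiv:2611.34051, 2026.

[9] A. Urumbekov. Flash-GDN2 (Part 1): Fast and spectrally bounded Gated DeltaNet-2 on Blackwell. arXiv:2612.14177, 2026.

[10] G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22 (1960), 379–381.

[11] J. N. Tsitsiklis and V. D. Blondel. The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate. *Math. Control Signals Systems* 10 (1997), 31–40.

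[12] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41 (1977), 334–351.

[13] A. Yu. Garnaev and E. D. Gluskin. The widths of a Euclidean ball. *Dokl. Akad. Nauk SSSR* 277 (1984), 1048–1052.

[14] E. J. Candès and T. Tao. Decoding by linear programming. *IEEE Trans. Inform. Theory* 51 (2005), 4203–4215.

[15] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985), 265–289.

[16] P. Oswald. On the convergence rate of SOR: A worst case estimate. *Computing* 52 (1994), 245–255.

[17] R. L. Jones, I. V. Ostrovskii and J. M. Rosenblatt. Square functions in ergodic theory. *Ergodic Theory Dynam. Systems* 16 (1996), 267–305.

[18] M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Appl. Math.* 47 (1993), 207–217.

[19] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. 1, North-Holland, 2001, 317–366.

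[20] M. A. Berger and Y. Wang. Bounded semigroups of matrices. *Linear Algebra Appl.* 166 (1992), 21–27.
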